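# A Gated Cooperative Recurrent Neural Network for Computing Constrained $L_1$ Norm Estimators at an Exponential Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xia's compact cooperative recurrent neural network (CRNN) computes $L_1$ norm estimators under linear constraints and one ellipsoidal constraint. Its convergence theorem gives no rate, and its proof needs Lagrange multipliers and an exact projection. This paper adds an auxiliary module and one gate neuron. For every feasible problem and every initial state with a positive gate, the new network converges exponentially to an optimal solution, even if no multiplier exists. No constraint qualification, strict complementarity, uniqueness or rank condition is assumed. The constants depend on the data and the initial state. A fixed-step discretization converges linearly. We also determine the speed of the original network with an exact projection on feasible problems: it converges exponentially if multipliers exist, and otherwise its output error is at least of order $t^{-1/3}$.**

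***Index Terms*—Constrained LAD estimation, ellipsoidal constraint, exponential convergence, facial reduction, recurrent neural networks.**

## I. Introduction

Consider the constrained least absolute deviation (LAD) problem

$$\min\ \|Dx-d\|_1\quad\text{s.t.}\quad Bx=b,\quad Ax\le p,\quad x\in\Omega, \tag{1}$$

where $D\in R^{m\times n}$, $B\in R^{l\times n}$ and $A\in R^{r\times n}$. The set $\Omega$ is a box or an ellipsoid $\{x\mid x^TQx\le\alpha\}$ with $Q$ symmetric positive semidefinite. Such problems arise in estimation under non-Gaussian noise.

Xia [1] proposed a CRNN with $n+m+l+r$ neurons and stated that it converges globally to a solution of (1), with no further assumption. Other networks treat linear constraints [2]. For polyhedral $\Omega$, an exponential rate follows from the standard analysis of projection and contraction methods [3], [4]. The ellipsoid, which is the distinctive feature of [1], presents three difficulties.

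1. The radial scaling used as activation in [1] is not a projection for general $Q$, and the network can stop at a nonoptimal point (Example 1). A change of variables repairs this.
2. The residual need not bound the distance to the solution set linearly (Example 2).
3. A feasible problem need not have Lagrange multipliers. The network then has no equilibrium (Example 3).

Recent linear rates for first-order methods with curved constraints assume that multipliers exist, together with strict complementarity [5] or an error bound [6], [7].

This paper proposes a gated CRNN that converges exponentially on every feasible ellipsoidal instance of (1), from every initial state with a positive gate (Theorem 1). For positive definite $Q$ it uses $l+r+1$ additional neurons. We also prove that, on feasible problems, the repaired network of [1] converges exponentially exactly when multipliers exist. Otherwise its error is at least of order $t^{-1/3}$, and this order is exact in root mean square (Theorem 2).

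## II. A Gated Cooperative Recurrent Neural Network

This section derives the model, compares it with earlier methods, and proves the convergence rates. We write $\|\cdot\|$ for the Euclidean norm. For a closed convex set $Y$, $g_Y$ is the Euclidean projection and $N_Y$ is the normal cone.

### A. Neural Network Model

If $\Omega$ is a box, or $Q=0$, or $\alpha=0$, then $\Omega$ is polyhedral and no gate is needed (Lemma 3). We therefore assume $k=\operatorname{rank}Q\ge1$ and $\rho=\sqrt\alpha>0$. One invertible linear change of variables, absorbed into $D,B,A$, gives $Q=\Pi=\operatorname{diag}(I_k,0)$. We use these coordinates throughout, so that

$$\Omega=\{x\mid\|\Pi x\|\le\rho\},\qquad g_\Omega(v)=(I-\Pi)v+\frac{\Pi v}{\max\{1,\|\Pi v\|/\rho\}}. \tag{2}$$

Let $P=\{x\mid Bx=b,\ Ax\le p\}$, $Z=R^l\times R^r_+$, $W=[-1,1]^m\times Z$, and

$$G=\begin{pmatrix}B\\A\end{pmatrix},\quad f=\begin{pmatrix}b\\p\end{pmatrix},\quad K=\begin{pmatrix}D\\G\end{pmatrix},\quad c=\begin{pmatrix}d\\f\end{pmatrix}.$$

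For a triple $(M,q,U)$ with $M+M^T$ positive semidefinite and $U$ nonempty, closed and convex, define

$$e(u)=u-g_U(u-Mu-q),\qquad T(u)=(I+M^T)e(u). \tag{3}$$

The zero set $S$ of $e$ is the solution set of a monotone variational inequality, so it is closed and convex.

For problem (1) with a closed convex set $Y$ in place of $\Omega$, take

$$u=(x,w),\quad M=\begin{pmatrix}0&K^T\\-K&0\end{pmatrix},\quad q=(0,c),\quad U=Y\times W,$$

and write $e_Y$, $T_Y$ and $S(Y)$. Then $(x,w)\in S(Y)$ if and only if

$$-K^Tw\in N_Y(x),\qquad Kx-c\in N_W(w). \tag{4}$$

These are the saddle points of $w^T(Kx-c)$ on $Y\times W$. If $S(Y)$ is nonempty, it is the product of the optimal set and the multiplier set. By linear programming duality, it is nonempty when $Y$ is a polyhedron that meets $P$.

With the activation (2), the network of [1] is

$$\dot u=-\lambda T_\Omega(u)=\lambda\,(E-K^TF,\ KE+F), \tag{5}$$

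where $\lambda>0$, $E=g_\Omega(x-K^Tw)-x$ and $F=g_W(w+Kx-c)-w$. We call (5) the *ungated* CRNN.

Split $G=[G_1,G_2]$ after column $k$. The auxiliary module has state $(\eta,z)$ and uses the map $T_1$ and zero set $S_1$ of the triple

$$M_1=\begin{pmatrix}0&G_2^T\\-G_2&G_1G_1^T\end{pmatrix},\quad q_1=(0,f),\quad U_1=R^{n-k}\times Z. \tag{6}$$

**Proposition 1:** Suppose $P\ne\emptyset$. Let $\xi^\circ$ be the point of least norm in the polyhedron $\Pi P$, and let $\Omega^\circ=\{x\mid\Pi x=\xi^\circ\}$.

(a) $S_1\neq\emptyset$. Every $(\eta,z)\in S_1$ satisfies $z\in Z$, $G^Tz=-\xi^\circ$, and $z^T(Gx-f)=0$ for all $x\in P\cap\Omega^\circ$.

(b) If $\|\xi^\circ\|<\rho$, then $S(\Omega)\ne\emptyset$.

(c) $S(\Omega^\circ)\neq\emptyset$. If $\|\xi^\circ\|=\rho$, then $P\cap\Omega=P\cap\Omega^\circ$. If $\|\xi^\circ\|>\rho$, then (1) is infeasible.

*Proof:* (a) The minimizers of $\frac12\|\Pi x\|^2$ on $P$ form the set $P\cap\Omega^\circ$. The constraints are linear, so multipliers exist, and each is complementary to every minimizer. The optimality conditions are $\Pi x+G^Tz=0$ and $Gx-f\in N_Z(z)$. Substituting $x=(-G_1^Tz,\eta)$ gives the equations of $S_1$.

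(b) The function $\xi\mapsto\min\{\|Dx-d\|_1\mid x\in P,\ \Pi x=\xi\}$ is proper and polyhedral. It attains its minimum on the ball $\|\xi\|\le\rho$, so (1) has a solution. Since $P$ meets the interior of $\Omega$, the subdifferential sum and chain rules [8, Theorems 23.8 and 23.9] give (4).

(c) The polyhedron $\Omega^\circ$ meets $P$. The other claims follow from the definition and uniqueness of $\xi^\circ$. ∎

Thus the main module should project onto $\Omega$ if $\|\xi^\circ\|<\rho$, and onto $\Omega^\circ$ otherwise. Thresholding an approximation of $\xi^\circ$ can give the wrong answer forever when $\|\xi^\circ\|=\rho$. We instead let a gate neuron $\theta$ integrate the observed slack.

*State equation*

$$\frac{d(\eta,z)}{dt}=-\lambda T_1(\eta,z), \tag{7a}$$

$$\frac{d\theta}{dt}=-\lambda s\theta,\qquad\theta(0)>0, \tag{7b}$$

$$\frac{dx}{dt}=\lambda(\hat E-K^TF),\qquad\frac{dw}{dt}=\lambda(K\hat E+F). \tag{7c}$$

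*Output equation*

$$x_{\rm out}(t)=g_\Omega(x(t)).$$

Here $\xi=-\Pi G^Tz$, $s=\max\{0,1-\|\xi\|/\rho\}$, $\hat E=\hat g(x-K^Tw)-x$, and

$$\hat g(v)=\frac{s}{s+\theta}\,g_\Omega(v)+\frac{\theta}{s+\theta}\,\bigl(\xi+(I-\Pi)v\bigr). \tag{8}$$

The system is a cascade. Equation (7a) is globally Lipschitz, (7b) keeps $\theta$ positive, and (7c) is globally Lipschitz in $(x,w)$, uniformly in time. Hence the trajectory is unique and exists for all $t\ge0$.

The network has $(n-k)+l+r+1$ more neurons than (5). One evaluation of its right-hand side costs $O(n(m+l+r))$ operations, the same order as for (5).

### B. Comparison

The direction $T$ and the calculation in Lemma 2 come from He [3]; see also Solodov and Tseng [4]. Their combination with Robinson's error bound [9] is standard, and we claim no novelty for polyhedral $\Omega$. The exponential rate of Xia and Feng [10] for projection networks needs a positive definite Jacobian, whereas $M$ in (5) is skew-symmetric.

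For curved constraints, Ding, Lu and Yang [5] prove linear convergence of the primal-dual hybrid gradient method and ADMM near a strictly complementary solution. Díaz *et al.* [6] and Aybat and Wang [7] dispense with strict complementarity but assume metric subregularity. All three assume that a saddle point exists. The closest precedent we know for Proposition 2 is the planar study of Bauschke *et al.* [11], where the Douglas–Rachford method converges linearly for a line tangent to a parabola. Splitting and augmented Lagrangian methods without multipliers are studied in [12] and [13].

Replacing $\Omega$ by $\Omega^\circ$ is one step of the facial reduction of Borwein and Wolkowicz [14]. Classically, this step follows an exact test of strict feasibility. The gate lets the test, the reduction and the optimization run at the same time, with no tolerance parameter and no loss of exponential convergence.

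### C. Global Exponential Convergence

In the proofs we rescale time so that $\lambda=1$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the data and the trajectory, but not on $t$. We write $\omega(t)=\exp(-\beta t)$ for some $\beta>0$, and

$$\Gamma(u,\bar u)=\langle T(u),u-\bar u\rangle .$$

**Lemma 1 [9]:** Let $\Psi$ be a continuous piecewise affine map with finitely many pieces. If $\Psi$ has a zero, then there are $C,\gamma>0$ such that $\operatorname{dist}(u,\Psi^{-1}(0))\le C\|\Psi(u)\|$ whenever $\|\Psi(u)\|\le\gamma$.

After enlarging $C$, the same bound holds on any given bounded set. If $\Psi$ has no zero, then $\inf\|\Psi\|>0$, because its range is a finite union of polyhedra.

**Lemma 2:** In the setting of (3), put $\tilde u=u-e(u)$ and $\nu=e(u)-Mu-q\in N_U(\tilde u)$. For all $u$ and $\bar u$,

$$\Gamma(u,\bar u)\ge\|e(u)\|^2+\langle\nu+M\bar u+q,\ \tilde u-\bar u\rangle, \tag{9}$$

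$$\langle T(u)-T(\bar u),u-\bar u\rangle\ge\|e(u)-e(\bar u)\|^2. \tag{10}$$

In particular, $\Gamma(u,\bar u)\ge\|e(u)\|^2$ for $\bar u\in S$.

*Proof:* Let $\Delta=u-\bar u$. For any vector $a$,

$$\langle(I+M^T)a,\Delta\rangle=\|a\|^2+\langle a-M\Delta,\Delta-a\rangle+\langle M\Delta,\Delta\rangle .$$

The last term is nonnegative. Taking $a=e(u)$ gives (9). For $a=e(u)-e(\bar u)$, the middle term is nonnegative by monotonicity of $N_U$, which gives (10). ∎

**Lemma 3:** Let $S\ne\emptyset$, and let $\dot u=-T(u)+\varphi(t)$ with $\varphi$ continuous. Put $\delta=\operatorname{dist}(u,S)$.

(a) On any time interval where

$$\Gamma(u,g_S(u))\ge\kappa\delta^2, \tag{11}$$

we have $\dot\delta\le-\kappa\delta+\|\varphi\|$ almost everywhere.

(b) If $\|\varphi\|\le C\omega$, then $u(t)$ tends to some $u^\infty\in S$. The error $R(t)=\|u(t)-u^\infty\|$ satisfies

$$R(t')\le R(t)+C\omega(t)\quad(t'\ge t),\qquad R\le2\delta+C\omega. \tag{12}$$

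Uniformly for $\bar u$ in bounded subsets of $S$,

$$\int_t^\infty\Gamma(u,\bar u)\le\|u(t)-\bar u\|^2-\|u^\infty-\bar u\|^2+C\omega(t). \tag{13}$$

(c) In (b), convergence is exponential if (11) holds for all large $t$. This is the case when $U$ is polyhedral.

*Proof:* The gradient of $\frac12\operatorname{dist}^2(u,S)$ is $u-g_S(u)$. Hence $\delta\dot\delta\le-\kappa\delta^2+\delta\|\varphi\|$. Also $\dot\delta=0$ almost everywhere on $\{\delta=0\}$. This proves (a).

For $\bar u\in S$,

$$\tfrac{d}{dt}\|u-\bar u\|^2\le-2\Gamma(u,\bar u)+2\|\varphi\|\,\|u-\bar u\| .$$

Since $\Gamma\ge0$, we get $\|u(t')-\bar u\|\le\|u(t)-\bar u\|+C\omega(t)$ for $t'\ge t$, with $C$ independent of $\bar u$. Thus $u$ is bounded, and integration gives $\int_0^\infty\|e\|^2<\infty$. Some cluster point therefore lies in $S$, and the preceding inequality makes it the limit. The choices $\bar u=u^\infty$ and $\bar u=g_S(u(t))$ give (12). Integration over $[t,\infty)$ gives (13).

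Part (c) follows from (a) and (12). For polyhedral $U$, the map $e$ is piecewise affine, so Lemmas 1 and 2 give (11). ∎

We now collect some facts about the ellipsoid. From here on, $e$, $T$ and $\Gamma$ without subscripts refer to $Y=\Omega$, so $e=-(E,F)$. Put

$$v=x-K^Tw,\qquad\tilde x=g_\Omega(v)=x+E,\qquad\mu=\max\{0,\|\Pi v\|/\rho-1\}.$$

By (2), $\mu>0$ implies $\|\Pi\tilde x\|=\rho$, and

$$-K^Tw=E+\mu\Pi\tilde x. \tag{14}$$

If $\bar u=(\bar x,\bar w)$ satisfies $K\bar x-c\in N_W(\bar w)$, then (9) and monotonicity of $N_W$ give

$$\Gamma(u,\bar u)\ge\|e\|^2+\langle\mu\Pi\tilde x+K^T\bar w,\ \tilde x-\bar x\rangle. \tag{15}$$

Given a vector $\xi^*=\Pi\xi^*$ of norm $\rho$, let $\varepsilon=\Pi\tilde x-\xi^*$. Expanding $\|\varepsilon\|^2$ shows that

$$\langle\mu\Pi\tilde x,\varepsilon\rangle=\tfrac{\mu}{2}\|\varepsilon\|^2,\qquad-\langle\xi^*,\varepsilon\rangle\ge\tfrac12\|\varepsilon\|^2. \tag{16}$$

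Finally, define the piecewise affine map

$$\Psi(x,w,\Lambda)=\bigl(\Pi x-\xi^*,\ K^Tw+\Lambda\xi^*,\ F,\ \min\{\Lambda,0\}\bigr).$$

By (4), every zero of $\Psi$ has $(x,w)\in S(\Omega)$. By (14),

$$\|\Psi(x,w,\mu)\|\le3\|e\|+(1+\mu)\|\varepsilon\|. \tag{17}$$

The next result gives an exponential rate although (11) can fail near $S(\Omega)$.

**Proposition 2:** Let $S=S(\Omega)\neq\emptyset$, and let $\dot u=-T_\Omega(u)+\varphi$ with $\varphi$ continuous and $\|\varphi\|\le C\omega$. Then $u$ converges exponentially to a point of $S$.

*Proof:* Write $S=X^*\times W^*$. By Lemma 3, $u$ tends to some $u^\infty=(x^\infty,w^\infty)\in S$. In particular, $u$ and $\mu$ are bounded.

*Case A: some $\hat x\in X^*$ has $\|\Pi\hat x\|<\rho$.* Take $\hat u=(\hat x,\hat w)\in S$. Then $K^T\hat w=0$, so $\hat u\in S(R^n)$. By (15),

$$\mu\rho(\rho-\|\Pi\hat x\|)\le\Gamma(u,\hat u)\le C\|e\|.$$

Hence $\|e_{R^n}(u)\|\le\|e\|+\mu\rho\le C\|e\|$. Lemma 1 gives $u_0=(x_0,w_0)\in S(R^n)$ with $\|u-u_0\|\le C\|e\|$. Since $x+E\in\Omega$, we have $\|\Pi x_0\|\le\rho+C\|e\|$.

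Moving $u_0$ toward $\hat u$ by a fraction at most $C\|e\|$ of the segment gives a point of $S(R^n)$ whose first component lies in $\Omega$. Such a point belongs to $S$. Thus $\operatorname{dist}(u,S)\le C\|e\|$, and Lemma 3(c) applies.

*Case B: $\|\Pi x\|=\rho$ on $X^*$.* Since $X^*$ is convex and a sphere contains no segment, $\Pi x$ has a constant value $\xi^*$ on $X^*$.

*Step 1: the multiplier set.* Let $H=\{x\mid\langle\xi^*,x\rangle\le\rho^2\}\supset\Omega$. On $X^*$, both $N_H$ and $N_\Omega$ equal $R_+\xi^*$. By (4) and the product structure,

$$S(H)=X_H\times W^*,\qquad X^*\subset X_H,$$

where $X_H$ is the optimal set of (1) with $H$ in place of $\Omega$. That problem is a linear program, so $W^*$ is a polyhedron. Each $\bar w\in W^*$ satisfies $-K^T\bar w=\bar\mu\xi^*$, where $\bar\mu\ge0$ is the multiplier of $H$.

Some $\bar w\in W^*$ has $\bar\mu>0$. Indeed, in a solvable linear program, each inequality is slack at some optimal solution or has a positive optimal multiplier [15]. If some $x\in X_H$ had $\langle\xi^*,x\rangle<\rho^2$, a short step from $x^\infty$ toward $x$ would give a point of $X_H$ interior to $\Omega$. This point would solve (1), contrary to Case B.

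By (15) and (16),

$$\Gamma(u,\bar u)\ge\|e\|^2+\tfrac12(\mu+\bar\mu)\|\varepsilon\|^2\qquad(\bar u\in S). \tag{18}$$

Each $(\bar u,\bar\mu)$ is a zero of $\Psi$. Lemma 1 and (17) therefore give

$$\operatorname{dist}(u,S)\le C(\|e\|+\|\varepsilon\|). \tag{19}$$

If $\mu(u^\infty)>0$, then (18) and (19) imply (11) for large $t$, and we are done. Assume from now on that $\mu(u^\infty)=0$ and that $t$ is large.

*Step 2: comparison with the half-space.* Now $K^Tw^\infty=0$, so $\|v-x^\infty\|\le CR$. Write $\Pi v=(1+\gamma)\xi^*+\zeta$ with $\zeta\perp\xi^*$. Then $|\gamma|+\|\zeta\|\le CR$. With $\gamma_+=\max\{\gamma,0\}$,

$$\Pi g_H(v)=\Pi v-\gamma_+\xi^*,\qquad\Pi g_\Omega(v)=\frac{\Pi v}{1+\gamma_++O(R^2)}=\Pi v-\gamma_+\xi^*+O(R^2).$$

Both projections preserve $(I-\Pi)v$. Hence $\dot u=-T_H(u)+O(R^2+\omega)$. Put $\delta_H=\operatorname{dist}(u,S(H))$. Since $H$ is polyhedral, Lemmas 1, 2 and 3(a) give

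$$\dot\delta_H\le-\kappa\delta_H+C_1(R^2+\omega) \tag{20}$$

almost everywhere, for some $C_1>0$.

*Step 3: the multiplier error.* Apply (13) and (18) with $\bar u=(x^\infty,\bar w)$. Uniformly for bounded $\bar w\in W^*$,

$$\int_t^\infty\Bigl(\|e\|^2+\tfrac{\bar\mu}{2}\|\varepsilon\|^2\Bigr)\le R(t)^2-2\langle w(t)-w^\infty,\bar w-w^\infty\rangle+C\omega(t). \tag{21}$$

Since $W^*$ is a polyhedron, there is $\sigma>0$ such that

$$w^\infty+\sigma\frac{w'-w^\infty}{\|w'-w^\infty\|}\in W^*\qquad\text{for all }w'\in W^*\setminus\{w^\infty\}.$$

Take $w'=g_{W^*}(w(t))$, so that $\|w-w'\|\le\delta_H$. If $w'\ne w^\infty$, use the displayed point as $\bar w$ in (21). The left side of (21) is nonnegative, so

$$2\sigma(\|w'-w^\infty\|-\delta_H)\le R^2+C\omega.$$

This also holds if $w'=w^\infty$. Therefore

$$\|w-w^\infty\|\le C(R^2+\delta_H+\omega). \tag{22}$$

*Step 4: a Lyapunov function.* Now fix $\bar w$ with $\bar\mu>0$ in (21). By (12) and (19), $R^2\le C(\|e\|^2+\|\varepsilon\|^2+\omega)$. Together with (21) and (22), this gives

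$$J(t):=\int_t^\infty R^2\le C\bigl(R(t)^2+\delta_H(t)+\omega(t)\bigr).$$

Let $V=J+\delta_H/(2C_1)+\omega/\beta$. By (20) and the last bound,

$$\dot V\le-\tfrac12R^2-\frac{\kappa}{2C_1}\delta_H-\tfrac12\omega\le-\kappa'V$$

for some $\kappa'>0$. So $J$ decays exponentially. Finally, (12) gives $R(t+1)^2\le2J(t)+C\omega(t)^2$. ∎

**Theorem 1:** Let $\Omega$ be given by (2), and suppose $P\neq\emptyset$. From every initial state with $\theta(0)>0$, the state of the gated CRNN (7) converges exponentially to an equilibrium. If (1) is feasible, then the limit $x^\infty$ of $x(t)$ solves (1), and

$$\|x_{\rm out}(t)-x^\infty\|\le C\exp(-\kappa\lambda t)\qquad(t\ge0),$$

where $C,\kappa>0$ depend only on the data and the initial state. If (1) is infeasible, then $x^\infty$ minimizes $\|Dx-d\|_1$ among the minimizers of $x^TQx$ on $P$.

*Proof:* By Proposition 1(a) and Lemma 3(c), $(\eta,z)$ converges exponentially, and $\|\xi-\xi^\circ\|\le C\omega$. Also

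$$\theta(t)=\theta(0)\exp\Bigl(-\int_0^ts\Bigr).$$

Suppose $\|\xi^\circ\|<\rho$. Then $s$ has a positive limit, so $\theta$ decays exponentially. For all $v$,

$$\|\hat g(v)-g_\Omega(v)\|\le\frac{\theta}{s+\theta}(\rho+\|\xi\|).$$

Thus (7c) has the form $\dot u=-T_\Omega(u)+\varphi$ with $\varphi$ exponentially small. Propositions 1(b) and 2 give exponential convergence to a point of $S(\Omega)$.

Suppose $\|\xi^\circ\|\ge\rho$. Then $s\le\|\xi-\xi^\circ\|/\rho\le C\omega$, so $\theta$ converges exponentially from above to a limit $\theta^\infty>0$. Since $g_{\Omega^\circ}(v)=\xi^\circ+(I-\Pi)v$, for all $v$ we have

$$\|\hat g(v)-g_{\Omega^\circ}(v)\|\le\frac{s}{\theta^\infty}(\rho+\|\xi\|)+\|\xi-\xi^\circ\|\le C\omega.$$

Thus (7c) has the form $\dot u=-T_{\Omega^\circ}(u)+\varphi$ with $\varphi$ exponentially small. The set $\Omega^\circ$ is polyhedral, so Proposition 1(c) and Lemma 3(c) give exponential convergence to a point of $S(\Omega^\circ)$. Hence $x^\infty$ minimizes the objective on $P\cap\Omega^\circ$. This is the set of minimizers of $x^TQx$ on $P$, and it is the feasible set of (1) when $\|\xi^\circ\|=\rho$.

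In both cases $s+\theta$ has a positive limit, so the limit state is an equilibrium. If (1) is feasible, then $x^\infty\in\Omega$, and the output estimate follows because $g_\Omega$ is nonexpansive. ∎

The vector field is Lipschitz near the closure of each trajectory, so the rate does not come from an unbounded gain. It also survives discretization.

**Corollary 1:** Let $\lambda=1$, let $M$ be the matrix used in (5), and let

$$0<\tau\le\frac{1}{2\max\{\|I+M\|^2,\|I+M_1\|^2\}}.$$

Then Theorem 1 holds for the explicit Euler iterates of (7) with step $\tau$, with $t=j\tau$ at iteration $j$.

*Proof:* For each triple used above and each $\bar u\in S$, Lemma 2 gives $\tau\|T(u)\|^2\le\|e(u)\|^2\le\Gamma(u,\bar u)$. Hence

$$\|u-\tau T(u)-\bar u\|^2\le\|u-\bar u\|^2-\tau\Gamma(u,\bar u).$$

For $u_{j+1}=u_j-\tau T(u_j)+\tau\varphi_j$, this yields Lemma 3(b) with $\int_t^\infty$ replaced by $\tau\sum_{i\ge j}$. Under (11), it also yields

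$$\delta_{j+1}\le(1-\tau\kappa/2)\delta_j+\tau\|\varphi_j\|,$$

which replaces Lemma 3(a) and gives Lemma 3(c).

Proposition 2 uses the dynamics only through Lemma 3. In its Step 4, take $J_j=\tau\sum_{i\ge j}R_i^2$ and replace $1/\beta$ by $\tau/(1-\exp(-\beta\tau))$. Then $V_{j+1}-V_j\le-\tau\kappa'V_j$ for large $j$.

Finally, $\theta_{j+1}=(1-\tau s_j)\theta_j$ with $0\le\tau s_j\le1/2$. So $\theta_j$ decays geometrically if $s_j$ has a positive limit, and converges geometrically to a positive limit if $s_j$ decays geometrically. The proof of Theorem 1 now applies. ∎

### D. Convergence Rate Without the Gate

**Theorem 2:** Let $\Omega$ be given by (2), and let (1) be feasible, with optimal set $X^*$. Consider any trajectory of the ungated CRNN (5).

(a) If $S(\Omega)\neq\emptyset$, the state converges exponentially to a point of $S(\Omega)$.

(b) If $S(\Omega)=\emptyset$, there are $C,\kappa>0$ such that, for all large $t$,

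$$\operatorname{dist}(x_{\rm out}(t),X^*)\ge\kappa t^{-1/3},\qquad\Bigl(\frac1t\int_0^t\operatorname{dist}^2(x_{\rm out},X^*)\Bigr)^{1/2}\le Ct^{-1/3}.$$

*Proof:* Part (a) is Proposition 2 with $\varphi=0$.

In (b), Proposition 1 gives $\|\xi^\circ\|=\rho$, and $X^*$ is the first factor of $S(\Omega^\circ)$. Take $\xi^*=\xi^\circ$. For $\bar u\in S(\Omega^\circ)$ and $\Lambda>0$, write $-K^T\bar w=\Lambda\xi^*+h$, where $h=\Pi h$ by (4). By (15) and (16),

$$-\frac12\frac{d}{dt}\|u-\bar u\|^2\ge\|e\|^2+\frac\Lambda2\|\varepsilon\|^2-\|h\|\|\varepsilon\|\ge\|e\|^2+\frac\Lambda4\|\varepsilon\|^2-\frac{\|h\|^2}{\Lambda}. \tag{23}$$

*Step 1: growth bounds.* Fix $(\bar x,w_1)\in S(\Omega^\circ)$ and $(\eta^\circ,z^\circ)\in S_1$. Put $w^\circ=(0,z^\circ)$. By Proposition 1(a),

$$K^Tw^\circ=-\xi^*,\qquad\langle w^\circ,K\bar x-c\rangle=0,\qquad W+R_+w^\circ\subset W.$$

Hence $(\bar x,w_1+\Lambda w^\circ)\in S(\Omega^\circ)$, with $h=-K^Tw_1$ independent of $\Lambda$. For fixed $t\ge1$, integrate (23) over $[0,t]$ with $\Lambda=t^{1/3}$. This gives

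$$\|u(t)\|\le Ct^{1/3},\qquad\int_0^t\|\varepsilon\|^2\le Ct^{1/3},\qquad\int_0^t\|e\|^2\le Ct^{2/3}. \tag{24}$$

*Step 2: the upper bound.* Since $M$ is skew-symmetric, $\|e\|\le\|\dot u\|\le C\|e\|$. The function $\dot u$ is locally Lipschitz. Apply (10) to $u(t+\sigma)$ and $u(t)$, divide by $\sigma^2$, and let $\sigma\to0$. We obtain $-\langle\ddot u,\dot u\rangle\ge\kappa\|\ddot u\|^2$ almost everywhere. So $\|\dot u\|$ is nonincreasing, and

$$\int_t^\infty\|\ddot u\|^2\le C\|\dot u(t)\|^2. \tag{25}$$

This monotonicity and (24) imply $e\to0$. Since $Kx-c-F\in N_W(w+F)$, (16) gives

$$\tfrac12\|\varepsilon\|^2\le-\langle\xi^*,\varepsilon\rangle=\langle w^\circ,K\tilde x-c\rangle\le\langle w^\circ,KE+F\rangle\to0.$$

Now $\|e-e_{\Omega^\circ}\|=\|\varepsilon\|$, so $e_{\Omega^\circ}\to0$ and $\dot u=-T_{\Omega^\circ}(u)+O(\|\varepsilon\|)$. Let $\delta=\operatorname{dist}(u,S(\Omega^\circ))$. By Lemmas 1, 2 and 3(a), $\delta\to0$ and $\dot\delta\le-\kappa\delta+C\|\varepsilon\|$ for large $t$. Hence $\frac{d}{dt}\delta^2\le-\kappa\delta^2+C\|\varepsilon\|^2$, and (24) gives $\int_0^t\delta^2\le Ct^{1/3}$. Since $\operatorname{dist}(x_{\rm out},X^*)\le\delta$, the upper bound follows.

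Also $\|\dot u\|\le C(\delta+\|\varepsilon\|)$. Integrating its square and using monotonicity, we get

$$\|\dot u(t)\|\le Ct^{-1/3}. \tag{26}$$

*Step 3: a lower bound for $\varepsilon$.* Since $S(\Omega)=\emptyset$, the map $\Psi$ has no zero, so $\inf\|\Psi\|>0$. Both $e$ and $\varepsilon$ tend to zero, and $\mu\le Ct^{1/3}$ by (24). Thus (17) gives, for large $t$,

$$\mu\|\varepsilon\|\ge\kappa,\qquad\|\varepsilon\|\ge\kappa t^{-1/3}. \tag{27}$$

*Step 4: the residual is of smaller order.* Let $t$ be large, and put $L=t^{5/12}$. By (24)–(26) and averaging over $[t/2,t]$, some $\sigma$ in this interval satisfies both

$$\|\varepsilon(\sigma)\|\le Ct^{-1/3},\qquad\int_\sigma^{\sigma+L}\|\ddot u\|^2\le CLt^{-5/3}.$$

In (23), take $\bar u=g_{S(\Omega^\circ)}(u(\sigma))$ and $\Lambda=\mu(\sigma)$. By (27), $\Lambda\ge\kappa t^{1/3}$. By (14), $h$ equals $K^T(w-\bar w)+E+\mu\varepsilon$ evaluated at time $\sigma$, so $\|h\|\le C$. Integration over $[\sigma,\sigma+L]$ gives

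$$\|u(\sigma+L)-u(\sigma)\|\le C(1+Lt^{-1/3})^{1/2}\le Ct^{1/24}.$$

By the Cauchy–Schwarz inequality, $\dot u$ varies by at most $CLt^{-5/6}$ on this interval. Therefore

$$\|e(t)\|\le\|\dot u(\sigma)\|\le Ct^{1/24}/L+CLt^{-5/6}\le Ct^{-3/8}.$$

Finally, $\Pi x=\xi^*$ on $X^*$, and $\|x_{\rm out}-\tilde x\|\le\|E\|$ because $\tilde x\in\Omega$. Thus

$$\operatorname{dist}(x_{\rm out},X^*)\ge\|\varepsilon\|-\|E\|\ge\kappa t^{-1/3}-Ct^{-3/8}.$$

Since $3/8>1/3$, the lower bound follows. ∎

## III. Illustrative Examples

The following examples can be checked by hand. In each, $n=2$ and $\lambda=1$.

*Example 1:* Minimize $|x_1+x_2-10|$ subject to $x_1^2+4x_2^2\le5$. The radial scaling in [1, Eq. (5)] maps $(2,2)$ to $(1,1)$. Hence $x=(1,1)$, $w=-1$ is an equilibrium of the network as printed in [1]. Its objective value is $8$, while the feasible point $(2,1/2)$ has value $7.5$. So the theorem of [1] needs an exact projection such as (2).

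*Example 2:* Minimize $|x_2-1|$ subject to $\|x\|\le1$. Here $S(\Omega)=\{(0,1)\}\times[-1,0]$. At $u=(a,1,0)$, the distance to $S(\Omega)$ is $|a|$, whereas

$$\|e(u)\|=\sqrt{1+a^2}-1\le a^2/2.$$

So the linear error bound fails at the equilibrium $(0,1,0)$. Nevertheless, every trajectory of (5) and (7) converges exponentially.

*Example 3:* Minimize $|x_1-2|$ subject to $x_2=1$ and $\|x\|\le1$. The only feasible point is $(0,1)$. The second condition in (4) forces $w_1=-1$, and the first forces $w_1=0$. Thus no multiplier exists. By Theorem 2, the ungated CRNN needs time at least of order $\epsilon^{-3}$ before its output error stays below $\epsilon$.

The gated CRNN has two additional neurons. With $z(0)=0$ and $\theta(0)=1$,

$$\dot z=-2(z+1),\qquad s(t)=\exp(-2t),\qquad\theta(t)\ge\exp(-1/2).$$

The activation therefore approaches the constant map $(0,1)$ exponentially. By Theorem 1, accuracy $\epsilon$ is reached in time $O(\log(1/\epsilon))$.

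## IV. Conclusion

A gated CRNN has been given for LAD estimation under linear constraints and one possibly degenerate ellipsoidal constraint. Started with a positive gate, it converges exponentially on every feasible problem, in continuous time and with a fixed step. On feasible problems, the ungated network has an exponential rate exactly when multipliers exist. The construction costs one factorization of $Q$ and $(n-\operatorname{rank}Q)+l+r+1$ additional neurons. The exponent depends on the data and the initial state, and no uniform bound on it is claimed.
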